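# The Cost of Rapid Mixing in Energy-Based Rate-Distortion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based estimators of the rate-distortion (RD) function describe the reproduction distribution by an energy and sample the induced conditional distributions by Langevin dynamics. We ask how close to optimal an energy can be if this sampler mixes rapidly. Mixing is measured by the relaxation time, which is a worst-case notion over initializations. At any fixed slope, we construct bounded sources in $\mathbb R^d$ on which subexponential relaxation time for most inputs forces a loss in the dual objective. The loss is almost one nat per dimension under absolute error and almost half a nat under squared error, whatever the architecture or training method. We then construct energies with polynomial relaxation times that match these constants. One nat suffices under absolute error for all bounded information-stable sources. Half a nat suffices under squared error for finite uniform sources whose optimal objective equals their entropy up to $o(d)$. For arbitrary sources under absolute error, $1.9$ nats per dimension suffice.

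## I. Introduction

The RD function [1] gives the least rate at which a source can be described with a prescribed fidelity. The Blahut-Arimoto algorithm [2] computes it on small alphabets. In high dimension, the reproduction distribution has instead been represented by a variational autoencoder [3], a generator network [4], or particles [5].

Energy-based models offer another representation. The authors of [6] observed that one energy determines both the reproduction distribution and the conditional distribution. Building on this, Wu, Xu, Chen, Wu and Zhang [7] proposed the energy-based rate-distortion (EBRD) algorithm. It minimizes the dual RD objective, estimating each gradient by Langevin sampling from both distributions. Their consistency theorem assumes exact samples, and they identify the sampling scheme as the part to improve for larger problems.

However, accuracy and ease of sampling are two requirements on the same energy, and they may conflict. Free-energy barriers are known to slow down local samplers in tensor estimation [8], nonlinear regression [9] and Gaussian additive models [10]. These results concern a given prior. In the RD problem the prior is the optimization variable. It may be smoothed, shifted, or given bridges between its modes, so a lower bound has to exclude all such repairs at once. In the other direction, additive-noise test channels have a bounded rate loss per dimension [11], but this does not control the mixing of the conditionals induced by an energy.

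In this paper, we prove that the conflict is real and determine its size for the classes of sources named in the abstract. To our knowledge, no lower bound of this kind over all reproduction distributions was known.

Our lower bound uses a random point set slightly denser than one that could be decoded under the noise matched to the distortion. The underlying picture is the freezing transition of the random energy model [12], and the bottleneck criterion is the standard one used in [8]–[10]. The new steps are an entropy inequality for Laplace jumps and a pruning argument that locates a bottleneck for an arbitrary reproduction distribution. Our upper bound uses nearly superharmonic densities, related to Stein's priors [13], within the Lyapunov method for Poincaré inequalities [14].

## II. Preliminaries

### A. Energy-Based Rate-Distortion Model

We consider the two distortion measures used in [7]. For $p\in\{1,2\}$, let
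$$\rho(z)=\frac1p\sum_{j=1}^d|z_j|^p,\qquad B(y,r)=\{x:\rho(x-y)\le r\}.$$
Any fixed slope $\beta$ can be absorbed into this normalization by rescaling $\mathbb R^d$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants.

For a source $X$ and a probability measure $q$ on $\mathbb R^d$, define
$$Z_q(x)=\int e^{-\rho(x-y)}q(dy),\qquad \jmath_q=-\log Z_q,\qquad F(q)=\mathbb E\,\jmath_q(X).$$
The optimal value $F^*=\inf_qF(q)$ equals $\inf_D\{R(D)+D\}$ [15]. An energy $E$ specifies $q\propto e^{-E}$. The conditional distribution sampled by EBRD is
$$\pi_x(dy)=\frac{e^{-\rho(x-y)}q(dy)}{Z_q(x)}.$$

### B. Mixing of Langevin Dynamics

For a distribution $\mu$ with a density, the Poincaré constant $C_P(\mu)$ is the least constant such that
$$\operatorname{Var}_\mu f\le C_P(\mu)\int|\nabla f|^2d\mu$$
for all bounded Lipschitz $f$. It is the relaxation time of the Langevin diffusion for $\mu$.

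We use three standard facts [16], [17].

- $C_P$ is subadditive under convolution.
- Reweighting by a function with values in $[m,m']$ multiplies $C_P$ by at most $m'/m$.
- A log-concave random vector $Y$ has $C_P\le C\,\mathbb E|Y-\mathbb EY|^2$.

A probability measure $\mu$ has a *$\delta$-bottleneck* if there are sets $A_1,A_2$ at distance at least $\delta\sqrt d$ with
$$\mu(A_1)\ge\tfrac12,\qquad \mu\big((A_1\cup A_2)^c\big)<e^{-\delta d}\mu(A_2).$$
If $\mu$ also has a density, the test function $\min\{1,\operatorname{dist}(\cdot,A_1)/(\delta\sqrt d)\}$ gives
$$C_P(\mu)\ge\tfrac12\delta^2d\,e^{\delta d}.\tag{1}$$

A bottleneck also obstructs every $\mu$-invariant Markov chain with steps shorter than $\delta\sqrt d$. Started from $\mu(\cdot\mid A_2)$, such a chain reaches $A_1$ within $t$ steps with probability at most $te^{-\delta d}$, by a union bound.

### C. Noise Matched to the Distortion

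Let $\Lambda=\int e^{-\rho}$ and $\gamma=e^{-\rho}/\Lambda$. Writing $h$ for differential entropy, we have
$$\mathbb E_\gamma\rho=d/p,\qquad h(\gamma)=\log\Lambda+d/p,\qquad \operatorname{vol}B(y,r)\le\Lambda e^r.\tag{2}$$

Let $L(z)=\frac12e^{-|z|}$ on $\mathbb R$. For $p=1$, let $T_j$ be convolution with $L$ in coordinate $j$. For $p=2$, let $T_j$ be the identity. Set
$$J=\sum_j\partial_j^2T_j.$$
For $p=2$ this is the Laplacian. For $p=1$ it equals $\sum_j(T_j-I)$, because $L-L''=\delta_0$.

Let $(W_s)$ be the process with generator $J$ started at zero. It is a Brownian motion for $p=2$. For $p=1$, each coordinate independently makes Laplace jumps at rate one. Direct calculation, using $L*L=\frac{1+|z|}{2}L$ when $p=1$, gives
$$J\gamma=\frac{p^2}{2}\Big(\rho-\frac dp\Big)\gamma.\tag{3}$$

The next lemma says that, below the entropy of $\gamma$, this noise adds more entropy than distortion. It is proved in Appendix A.

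**Lemma 1.** *Let $0<\varepsilon<1/4$. There is $s\in(0,1)$, depending only on $\varepsilon$ and $p$, such that $W=W_s$ has the following property. If $X$ is independent of $W$ and uniform on a bounded set of volume $e^{h(\gamma)-\varepsilon d}$, then*
$$h(X+W)-h(X)-\mathbb E[\rho(X+W)-\rho(X)]\ge\varepsilon^2d/16.$$

## III. The Cost of Rapid Mixing

This section states the results and relates them to the EBRD algorithm.

### A. Main Results

**Theorem 1.** *Let $p\in\{1,2\}$ and $0<\varepsilon<1/4$. There are $\ell,\delta>0$ such that, for all large $d$, some source uniform on a set of $M$ points in $[0,\ell]^d$ has the following properties.*

1. *$\log M-3\log d\le F^*\le\log M$.*
2. *For every probability measure $q$, and for all but at most $e^{-\delta d}M$ source points $x$, either $\pi_x$ has a $\delta$-bottleneck or*
$$\jmath_q(x)\ge\log M+(1/p-2\varepsilon)d.$$
3. *For every $q$, if $\alpha$ is the probability that $\pi_X$ has a $\delta$-bottleneck, then*
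$$F(q)\ge F^*+(1-\alpha)(1/p-2\varepsilon)d-4\log d.$$

**Theorem 2.** *Let $p\in\{1,2\}$, let $d$ exceed an absolute constant, and let $S\subset\mathbb R^d$ be nonempty and compact. There is a smooth energy $E$, with $|\partial_iE|\le d^2$ and $|\partial_i\partial_jE|\le2d^4$, such that $q\propto e^{-E}$ satisfies*
$$C_P(\pi_x)\le d^{17}\quad(x\in S),\qquad C_P(q)\le d^{11}(1+\operatorname{diam}S)^2,$$
*and the following bounds hold.*

1. *If $S$ has $M$ points, then $\jmath_q\le\log M+d/p+8\log d$ on $S$.*
2. *If $p=1$ and some probability measure $q_0$ has $\jmath_{q_0}\le\tau$ on $S$, then $\jmath_q\le\tau+d+8\log d$ on $S$.*

A simpler construction, given in Appendix B, covers every input at a larger loss.

**Proposition 1.** *Let $p=1$. For every probability measure $q_0$ there is a smooth energy such that, for all $x\in\mathbb R^d$,*
$$\jmath_q(x)\le\jmath_{q_0}(x)+1.9d,\qquad C_P(\pi_x)\le64.$$

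To combine these results, consider a sequence of sources $X_d\in[0,\ell]^d$, with $\ell$ arbitrary but independent of $d$. A sequence of energies *mixes rapidly* if $\Pr\{C_P(\pi_{X_d})\le d^m\}\to1$ for some fixed $m$. The *cost of rapid mixing* is the infimum, over such sequences, of
$$\limsup_{d\to\infty}\frac{F(q_d)-F^*}{d}.$$

We call the sources *information stable* if there are probability measures $q_{0,d}$ and numbers $\tau_d=F^*+o(d)$ with $\Pr\{\jmath_{q_{0,d}}(X_d)\le\tau_d\}\to1$. This holds, for example, whenever $\jmath_{q^*}(X_d)$ has variance $o(d^2)$ for an optimal $q^*$.

**Corollary 1.** *Under absolute error, the supremum of the cost over information-stable sequences is exactly $1$, and its supremum over all sequences lies in $[1,1.9]$. Under squared error, its supremum over sources uniform on $M_d$ points with $F^*=\log M_d-o(d)$ is exactly $1/2$. The same statements hold if $d^m$ is replaced by $e^{o(d)}$.*

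*Proof.* The sources of Theorem 1 belong to all these classes. For stability, take $q_0$ to be the source law and $\tau=\log M$. By (1), subexponential relaxation forces $\alpha\to0$. Letting $\varepsilon\to0$ gives the lower bounds.

For a stable sequence with $p=1$, apply Theorem 2 to $S=\{x\in[0,\ell]^d:\jmath_{q_{0,d}}(x)\le\tau_d\}$. Since $\jmath_q$ is $1$-Lipschitz for $\|\cdot\|_1$,
$$F(q)\le\tau_d+d+8\log d+\ell d\Pr\{X_d\notin S\}=F^*+d+o(d).$$
The other upper bounds follow from Proposition 1 and part 1 of Theorem 2. ∎

### B. Relation with the EBRD Algorithm

On the sources of Theorem 1, any energy with $F(q)\le F^*+o(d)$ has exponential relaxation time for a fraction $1-o(1)$ of the inputs. A larger network, more data or a better optimizer cannot change this. The bottleneck also remains for every invariant sampler with steps shorter than $\delta\sqrt d$. Thus the exact sampling assumed in [7] cannot, in general, be replaced by a subexponential mixing guarantee for such samplers.

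These statements concern the dual objective at a given slope. They do not exclude an energy tailored to one particular initialization, or a nonlocal sampler.

## IV. Proof of the Lower Bound

### A. Construction of the Source

Set $b=\varepsilon^2/64$. We choose a large multiple $\ell$ of $10$, then a small $\kappa>0$, and finally take $d$ large. Lemma 3 determines how large $\ell$ and how small $\kappa$ must be. We also require $3\kappa<b$. Put
$$\Omega=[0,\ell]^d,\qquad r_0=(1/p-\varepsilon)d,\qquad v=\Lambda e^{r_0},\qquad M=\lfloor\ell^d/v\rfloor,$$
$$\lambda=2\log\ell+103,\qquad \eta=e^{-\kappa d},\qquad k=d^3,\qquad \delta=\kappa/\ell.$$
Here $v=e^{h(\gamma)-\varepsilon d}\in[1,6^d]$, so $\frac12(\ell/6)^d\le M\le\ell^d$.

For a tuple $\mathbf y=(y_1,\dots,y_m)$, define the soft count
$$N_{\mathbf y,r}(x)=\sum_{i=1}^m e^{-(\rho(x-y_i)-r)_+}.$$

Let $\mathcal N=(d^{-2}\mathbb Z\cap[-d^2,d^2])^d$. If $B(y,\lambda d)$ meets $\Omega$, rounding $y$ to $\mathcal N$ changes $\rho(x-y)$ by at most $1$ for every $x\in\Omega$.

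**Lemma 2.** *There is a set $\mathcal C\subset\Omega$ of $M$ points with the following property. For every $m\ge1$, $\mathbf y\in\mathcal N^m$ and integer $0\le r\le d^2$, each of the sets*
$$\Sigma=\Omega\cap\bigcup_iB(y_i,r),\qquad \Sigma=\{x\in\Omega:N_{\mathbf y,r}(x)<e^{bd}\}$$
*satisfies*
$$\#(\mathcal C\cap\Sigma)\le2\operatorname{vol}(\Sigma)/v+md^2.\tag{4}$$

*Proof.* Choose the points independently and uniformly. Then $\mathbb Ee^{\#(\mathcal C\cap\Sigma)}\le e^{(e-1)\operatorname{vol}(\Sigma)/v}$, so (4) fails for a given set with probability at most $e^{-md^2}$. For each $m$ there are $e^{O(md\log d)}$ sets. A union bound finishes the proof. ∎

The source is uniform on $\mathcal C$. Rounding, (2) and (4) show that for all $y\in\mathbb R^d$ and $0\le r\le\lambda d$,
$$\#(\mathcal C\cap B(y,r))\le2e^{r+2-r_0}+d^2.\tag{5}$$
Sum (5) over distortion layers of unit width, and bound the terms beyond $\lambda d-1$ by $Me^{1-\lambda d}\le e^{-r_0}$. This gives, for every $y$,
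$$\sum_{\substack{c\in\mathcal C\\ \rho(c-y)>r_0-\kappa d}}e^{-\rho(c-y)}\le d^3e^{\kappa d-r_0},\qquad \sum_{c\in\mathcal C}e^{-\rho(c-y)}\le d^3.\tag{6}$$

### B. Competing Reproduction Points

If many reproduction points each serve a private cell of volume $v$, then almost every input has an exponentially large soft count.

**Lemma 3.** *Let $\eta^2M\le n\le M$ and $0\le r\le\lambda d$. Suppose that there are disjoint sets $V_i\subset\Omega\cap B(y_i,r)$, $1\le i\le n$, each of volume $v$. Then*
$$\operatorname{vol}\{x\in\Omega:N_{\mathbf y,r}(x)<e^{bd}\}\le\eta^2\ell^d.$$

*Proof.* Let $\Gamma=\log(1+N_{\mathbf y,r})$. We first show that $\Gamma$ is $2\sqrt{\lambda d}$-Lipschitz. This is immediate for $p=1$. For $p=2$, put
$$w_i=\frac{e^{-(\rho(x-y_i)-r)_+}}{1+N_{\mathbf y,r}(x)}.$$
Then $\sum_iw_i\le1$ and $\rho(x-y_i)\le r+\log(1/w_i)$. Hence
$$|\nabla\Gamma|^2\le2\sum_iw_i\rho(x-y_i)\le2r+2\log(n+1)\le4\lambda d.$$

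Let $I$ be uniform on $\{1,\dots,n\}$, let $X$ be uniform on $V_I$, and take an independent $W$ from Lemma 1. Set
$$\Delta=\rho(X+W-y_I)-\rho(X-y_I).$$
Given $(I,X)$, the variable $\Delta$ has nonnegative mean and variance $O(d+r)$. Since $\rho(X-y_I)\le r$,
$$\mathbb E(\rho(X+W-y_I)-r)_+\le\mathbb E\Delta_+\le\mathbb E\Delta+o(d).$$
The Gibbs variational inequality, applied with the conditional law of $I$ given $X+W$, now yields
$$\begin{aligned}\mathbb E\Gamma(X+W)&\ge H(I\mid X+W)-\mathbb E\Delta-o(d)\\&=\log n+h(X+W\mid I)-h(X+W)-\mathbb E\Delta-o(d)\\&\ge\log(nv)+4bd-h(X+W)-o(d).\end{aligned}$$
The last step applies Lemma 1 to each set $V_i-y_i$.

We have $nv\ge\eta^2\ell^d/2$. Comparing each coordinate with the density proportional to $\exp(-\operatorname{dist}(z,[0,\ell])/\sqrt\ell)$ gives $h(X+W)\le d\log\ell+Cd/\sqrt\ell$. Therefore
$$\mathbb E\Gamma(X+W)\ge\big(4b-2\kappa-C/\sqrt\ell-o(1)\big)d.\tag{7}$$

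We next replace $X+W$ by a uniform point $U\in\Omega$. The vector $U$ is an $\ell$-Lipschitz image of a standard Gaussian. By Gaussian concentration [16], every $2\sqrt{\lambda d}$-Lipschitz function $\phi$ satisfies
$$\log\mathbb Ee^{t(\phi(U)-\mathbb E\phi(U))}\le2t^2\ell^2\lambda d\qquad(t\in\mathbb R).\tag{8}$$
The relative entropy of $X$ with respect to $U$ is at most $\log(2/\eta^2)$. Its variational formula and (8), with $\phi(x)=\mathbb E\Gamma(x+W)$, give
$$\mathbb E\Gamma(X+W)-\mathbb E\Gamma(U+W)\le C\ell\sqrt{\lambda\kappa}\,d.\tag{9}$$

Fold each coordinate of $U+W$ back into $[0,\ell]$ by reflection. The result is uniform on $\Omega$, since $W$ has independent symmetric coordinates. Given a noise value $w$, a coordinate is moved by folding with probability at most $|w|/\ell$, and by a distance at most $2|w|$. The third moments of the noise are bounded, so
$$\mathbb E\Gamma(U+W)-\mathbb E\Gamma(U)\le C\sqrt{\lambda/\ell}\,d.\tag{10}$$

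For $\ell$ large and then $\kappa$ small, (7), (9) and (10) imply $\mathbb E\Gamma(U)\ge3bd$. By (8),
$$\Pr\{\Gamma(U)\le2bd\}\le e^{-b^2d/(8\lambda\ell^2)},$$
which is at most $\eta^2$ for small $\kappa$. Finally, $N_{\mathbf y,r}<e^{bd}$ implies $\Gamma\le2bd$. ∎

The next lemma transfers this conclusion to measures that may depend arbitrarily on $\mathcal C$.

**Lemma 4.** *Let $\nu$ be a probability measure and let $0\le r\le\lambda d-1$ be an integer. Suppose that at least $\eta M$ points $c\in\mathcal C$ satisfy*
$$\int e^{-(\rho(c-y)-r)_+}\nu(dy)\le e^{bd}/M.\tag{11}$$
*Then there is $\mathcal H\subset\mathcal C$ with $\#\mathcal H\le\eta M$ and*
$$\nu\{y:\#((\mathcal C\setminus\mathcal H)\cap B(y,r))\ge k\}\le1/4.$$

*Proof.* Suppose not. Draw $n_0=\lfloor\eta M/k\rfloor$ independent points $y_i$ from $\nu$. In turn, let each $y_i$ claim $k$ unclaimed points of $\mathcal C\cap B(y_i,r)$ if that many are available. At most $\eta M$ points are ever claimed, so each attempt succeeds with conditional probability greater than $1/4$. The number $n$ of successes is therefore at least $n_0/8$ with probability at least $1/7$.

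Let $\mathcal C_0$ be the set of points satisfying (11). By Markov's inequality, with probability at least $7/8$ the average of $N_{\mathbf y,r}$ over $\mathcal C_0$ is at most $8e^{bd}/k$. Fix an outcome for which both events occur.

Keep the successful points and round them to a tuple $\mathbf y'\in\mathcal N^n$. On $\Omega$ we have $N_{\mathbf y',r+1}\le e^2N_{\mathbf y,r}$. Hence
$$\Sigma=\{x\in\Omega:N_{\mathbf y',r+1}(x)<e^{bd}\}$$
contains at least half of $\mathcal C_0$, and thus at least $\eta M/2$ source points.

Any $m$ of the balls $B(y_i',r+1)$ together contain $km$ distinct claimed points. By (4), their union has volume at least $mv$ inside $\Omega$. This is Hall's condition. The max-flow min-cut theorem, applied to the finite partition generated by the balls, gives disjoint sets $V_i\subset\Omega\cap B(y_i',r+1)$ of volume $v$.

Since $n\ge n_0/8\ge\eta^2M$, Lemma 3 gives $\operatorname{vol}\Sigma\le\eta^2\ell^d$. Then (4) implies
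$$\#(\mathcal C\cap\Sigma)\le4\eta^2M+\eta M/d<\eta M/2,$$
a contradiction. ∎

### C. Proof of Theorem 1

We begin with part 2. Suppose that it fails for some $q$. Then more than $e^{-\delta d}M\ge\sqrt\eta M$ points $c$ have no $\delta$-bottleneck and satisfy
$$Z_q(c)>e^{\varepsilon d-r_0}/M.\tag{12}$$
By (6) and Markov's inequality, all but $\eta M$ source points satisfy
$$\int_{\rho(c-y)>r_0-\kappa d}e^{-\rho(c-y)}q(dy)\le d^3e^{2\kappa d-r_0}/M.$$
Discard the exceptions. Since $2\kappa<\varepsilon$, we obtain a set $G_0$ of at least $\sqrt\eta M/2$ points that have no $\delta$-bottleneck, satisfy (12), and obey
$$\pi_c(B(c,r_0-\kappa d))\ge1/2.\tag{13}$$

For $G\subset G_0$ with $\#G\ge2\eta M$, let $r_G(y)$ be the $k$-th smallest of the numbers $\rho(c-y)$, $c\in G$. By (5), $r_G>r_0$ everywhere. Define
$$\Phi(G)=\int e^{-r_G(y)}q(dy)\le1.$$
We show that $\Phi$ is bounded below, and yet can always be halved by deleting few points.

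*Step 1: a lower bound on $\Phi$.* Partition $\Omega$ into cubes of side $10$. Since $\#G\ge k(\ell/10)^d$, some cube contains $k$ points of $G$. If $c$ is one of them, then $r_G(y)\le2\rho(c-y)+100d$. Jensen's inequality and (12) give
$$\Phi(G)\ge e^{-100d}Z_q(c)^2\ge e^{-(\lambda-1)d}.\tag{14}$$

*Step 2: using the absence of bottlenecks.* For $c\in G$, set
$$A_1=\{y:\rho(c-y)\le r_G(y)-\kappa d\},\qquad A_2=\{y:\rho(c-y)\ge r_G(y)\}.$$
Each function $y\mapsto\rho(c'-y)-\rho(c-y)$ with $c'\in G$ is $\ell\sqrt d$-Lipschitz, and so is their $k$-th smallest value. Thus $A_1$ and $A_2$ are at distance at least $\delta\sqrt d$. By (13), $\pi_c(A_1)\ge1/2$.

Since there is no bottleneck, $\pi_c(A_2)\le e^{\delta d}\pi_c((A_1\cup A_2)^c)$. On the latter set, $e^{-\rho(c-y)}\le e^{\kappa d-r_G(y)}$. It follows that
$$\int e^{-\max\{\rho(c-y),r_G(y)\}}q(dy)\le2\eta^{-2}\int_{\rho(c-y)<r_G(y)}e^{-r_G(y)}q(dy).$$
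For each $y$, fewer than $k$ points of $G$ satisfy $\rho(c-y)<r_G(y)$. Summing over $c$ and applying Markov's inequality, we find at least $\eta M$ points with
$$\int e^{-\max\{\rho(c-y),r_G(y)\}}q(dy)\le2k\eta^{-3}\Phi(G)/M.\tag{15}$$

*Step 3: halving $\Phi$.* For integers $j\ge0$, let $\Phi_j$ be the contribution of $\{j\le r_G<j+1\}$ to $\Phi(G)$. Call $j$ *heavy* if $j\le\lambda d-5$ and $\Phi_j\ge\Phi(G)/d^2$. By (14), the other indices contribute at most
$$\lambda\Phi(G)/d+e^{5-\lambda d}\le\Phi(G)/8.$$

For a heavy $j$, put $r=j+4$ and
$$\nu_j(dy)=\Phi_j^{-1}\,\mathbf 1\{j\le r_G(y)<j+1\}\,e^{-r_G(y)}q(dy).$$
Every point satisfying (15) has
$$\int e^{-(\rho(c-y)-r)_+}\nu_j(dy)\le2e^4d^2k\eta^{-3}/M\le e^{bd}/M,$$
because $3\kappa<b$. Lemma 4 therefore supplies a set $\mathcal H_j$.

Delete all these sets from $G$ to obtain $G'$. At most $\lambda d\eta M$ points are deleted. We have $r_{G'}\ge r_G$ everywhere. For each heavy $j$, we also have $r_{G'}>j+4>r_G+3$ on a set of $\nu_j$-measure at least $3/4$. Hence
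$$\Phi(G')\le\Big(\frac18+\frac14+e^{-3}\Big)\Phi(G)\le\frac12\Phi(G).$$

Starting from $G_0$, repeat this step $\lceil2\lambda d\rceil$ times. Only $O(\lambda^2d^2\eta M)$ points are deleted in total, so at least $2\eta M$ remain throughout. The final value of $\Phi$ is at most $4^{-\lambda d}$, contradicting (14). This proves part 2.

For parts 1 and 3, taking $q$ to be the source law shows that $F^*\le\log M$. For arbitrary $q$, put $\zeta=\jmath_q(X)-\log M+3\log d$, where $X$ is uniform on $\mathcal C$. By (6), $\mathbb Ee^{-\zeta}\le1$. Jensen's inequality gives $\mathbb E\zeta\ge0$, which proves part 1. Also $\mathbb E\zeta_-\le1$, so part 2 gives
$$\mathbb E\zeta\ge(1-\alpha-e^{-\delta d})(1/p-2\varepsilon)d-1.$$
This proves part 3. ∎

## V. Construction of Rapidly Mixing Energies

This section proves Theorem 2. We make $q$ nearly constant within distortion $d/p$ of each input, and we arrange that $Jq\le q$ everywhere. By (3), the second property drives the sampler toward the region where the first one holds.

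### A. The Energy and Its Objective

Set $K=B(0,d/p+6)$ and $A=S+B(0,d/p+7)$. Let $Q\supset A$ be a cube of side $(d+1)\operatorname{diam}A$. Take the following independent variables:

- $Y_0$ uniform on $A$, and $Y_1$ uniform on $Q$;
- $\theta$ equal to $0$, equal to $1$, or uniform on $[0,1]$, each with probability $1/3$;
- $\xi$ with independent coordinates of density proportional to $\operatorname{sech}(d^2z)$.

Write $Y_t=(1-t)Y_0+tY_1$, and let $a$ be the density of $Y_\theta+\xi$. Define
$$q=\int_0^\infty e^{-s}e^{sJ}a\,ds,\qquad E=-\log q.$$
Thus $q$ is the convolution of $a$ with a probability measure, and
$$q-Jq=a\ge0.\tag{16}$$
Convolution with the law of $\xi$ makes $q$ smooth and positive, with $|\partial_iq|\le d^2q$ and $|\partial_i\partial_jq|\le d^4q$. This gives the stated derivative bounds on $E$. Together with (16), it also gives $a\le2d^5q$.

The density of $Y_t$ is at most
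$$\min\Big\{\frac{1}{(1-t)^d\operatorname{vol}A},\ \frac1{t^d\operatorname{vol}Q}\Big\}\le\frac e{\operatorname{vol}A},$$
as one sees by separating $t\le1/(d+1)$ from $t>1/(d+1)$. For $z\in K$ we have $\mathbb E|\rho(z-\xi)-\rho(z)|=O(1/d)$. The event $\theta=0$ therefore gives $a\ge1/(6\operatorname{vol}A)$ on $S+K$. Consequently,
$$\frac1{12d^5\operatorname{vol}A}\le q\le\frac e{\operatorname{vol}A}\quad\text{on }S+K.\tag{17}$$
Markov's inequality gives $\gamma(K)\ge1/d$, and hence
$$\jmath_q(x)\le\log(\operatorname{vol}A/\Lambda)+7\log d\qquad(x\in S).$$

If $S$ has $M$ points, (2) gives $\operatorname{vol}A\le M\Lambda e^{d/p+7}$. This proves part 1. Under the hypothesis of part 2, the triangle inequality gives $Z_{q_0}\ge e^{-\tau-d-7}$ on $A$. Since $\int Z_{q_0}=\Lambda$, we get $\operatorname{vol}A\le\Lambda e^{\tau+d+7}$. This proves part 2.

### B. Mixing of the Conditional Distributions

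Fix $x\in S$ and translate so that $x=0$. Then $\pi_x\propto q\gamma$. Define a locally Lipschitz vector field $u$ by
$$u_j=(T_jq)\,\partial_jT_j\gamma-(T_j\gamma)\,\partial_jT_jq.$$
For either value of $p$, differentiation followed by (3) and (16) gives
$$\operatorname{div}u=qJ\gamma-\gamma Jq\ge\Big[\frac{p^2}2\Big(\rho-\frac dp\Big)-1\Big]q\gamma.$$

We also have $|u|\le d^3(1+|y|)q\gamma$. For $p=2$ this follows from $|\partial_jq|\le d^2q$. For $p=1$ it follows from
$$|\partial_jT_jg|\le T_jg\quad(g\ge0),\qquad T_j\gamma=\tfrac12(1+|y_j|)\gamma,\qquad \sum_jT_jq\le(d+1)q.$$

Let $\Psi=u/(d^5+|y|)$. Then $|\Psi|\le d^3q\gamma$, and
$$\operatorname{div}\Psi\ge\frac{q\gamma}{d^5+|y|}\Big[\frac{p^2}2\Big(\rho-\frac dp\Big)-1-\frac{1+|y|}{d^2}\Big].$$
Write $t=\rho-d/p$, so that $|y|\le1+d+t$. On $K$ the bracket is at least $-d-2$. Outside $K$ we have $t>6$, the bracket is at least $t/4$, and $t/[4(d^5+1+d+t)]\ge d^{-5}$. Thus
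$$\operatorname{div}\Psi\ge(d^{-5}-\mathbf 1_K)\,q\gamma.$$

Multiply by $f^2$ and integrate by parts, first for compactly supported $f$ and then for bounded Lipschitz $f$ by a cutoff. We obtain
$$d^{-5}\int f^2d\pi_x\le\int_Kf^2d\pi_x+2d^3\int|f||\nabla f|\,d\pi_x.$$
Young's inequality now gives
$$\int f^2d\pi_x\le2d^5\int_Kf^2d\pi_x+4d^{16}\int|\nabla f|^2d\pi_x.\tag{18}$$

The measure $\gamma(\cdot\mid K)$ is log-concave on a set of diameter $O(d)$, so its Poincaré constant is $O(d^2)$. By (17), that of $\pi_x(\cdot\mid K)$ is $O(d^7)$. Apply (18) after subtracting from $f$ its conditional mean on $K$. This yields
$$C_P(\pi_x)\le O(d^{12})+4d^{16}\le d^{17}.$$

### C. Mixing of the Marginal Distribution

Integration along segments gives, for smooth $f$,
$$\mathbb E\big(f(Y_\theta)-f(Y_1)\big)^2\le(\operatorname{diam}Q)^2\int_0^1\mathbb E|\nabla f(Y_t)|^2dt.$$
Since $Y_1$ is log-concave, we also have $\operatorname{Var}f(Y_1)\le C(\operatorname{diam}Q)^2\,\mathbb E|\nabla f(Y_1)|^2$. By the choice of $\theta$, both right sides are at most $C(\operatorname{diam}Q)^2\,\mathbb E|\nabla f(Y_\theta)|^2$. Adding the log-concave vector $\xi$, we conclude that $C_P(a)\le C(\operatorname{diam}Q)^2$.

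The field $(\partial_jT_jq)_j$ has divergence $q-a$ and norm at most $d^3q$. The argument leading to (18) gives
$$\int f^2q\le2\int f^2a+4d^6\int|\nabla f|^2q.$$
Center $f$ under $a$ and use $a\le2d^5q$. Since $\operatorname{diam}Q\le\sqrt d\,(d+1)(\operatorname{diam}S+3d)$,
$$C_P(q)\le4d^5C_P(a)+4d^6\le d^{11}(1+\operatorname{diam}S)^2.$$
This completes the proof of Theorem 2. ∎

## VI. Conclusion

We have shown that an energy-based RD model cannot always be both accurate and rapidly mixing. Under absolute error, the worst-case cost for bounded information-stable sources is exactly one nat per dimension. Under squared error it is at least half a nat, with equality over the finite uniform sources of Corollary 1.

The exact constants for unrestricted sources are not determined here. Our upper bounds establish the existence of energies and concern continuous-time dynamics. Representing and learning these energies efficiently is left for future work.

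## Appendix A: Entropy Production of the Matched Noise

**Lemma 5.** *Let $f$ be a bounded density on $\mathbb R$ with finite first absolute moment, and suppose that $f\ge cL$ for some $c>0$. Then*
$$\int(f-L*f)\log f-\int f(z)e^{-|z|}dz\ \ge\ \tfrac12\big(h(L)-h(f)\big).\tag{19}$$

*Proof.* The hypotheses make all the integrals finite. Let $f^*$ be the symmetric decreasing rearrangement of $f$. It satisfies the same hypotheses and has the same entropy. The Hardy-Littlewood and Riesz inequalities [18, Ch. 3] give
$$\int fe^{-|z|}\le\int f^*e^{-|z|},\qquad \int(L*f)\log f\le\int(L*f^*)\log f^*.$$
For the second, apply Riesz's inequality to $f$, $L$ and $(\log f+n)_+$, subtract $n$, and let $n\to\infty$. We may therefore assume that $f$ is even.

Put $g=f/L$, $m=\int|z|f$, and $\varphi(s,t)=s\log(s/t)-s+t\ge0$. Define
$$\mathcal D=\iint L(x)L(y-x)\,\varphi(g(x),g(y))\,dx\,dy.$$
The identities $(L*|\cdot|)(z)=|z|+e^{-|z|}$ and $L*L=\frac{1+|z|}2L$ show that $\mathcal D$ equals the left side of (19) plus $(m-1)/2$. Moreover, $\int f\log g=h(L)-h(f)+m-1$. It remains to prove that $\mathcal D\ge\frac12\int f\log g$.

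For $x\ge0$, let $\bar g(x)=\int_x^\infty e^{x-y}g(y)\,dy$. Keep only the region $0<x<y$ and its mirror image in $\mathcal D$. Convexity of $\varphi$ in its second argument gives
$$\mathcal D\ge\frac12\iint_{0<x<y}e^{-y}\varphi(g(x),g(y))\,dx\,dy\ge\frac12\int_0^\infty e^{-x}\varphi(g,\bar g)\,dx.$$
The last integral is the usual hazard-rate expression for relative entropy. Indeed, $\bar g'=\bar g-g$, so
$$e^{-x}\varphi(g,\bar g)=e^{-x}g\log g+\big(e^{-x}\bar g\log\bar g\big)'.$$
The boundary term at zero vanishes because $\bar g(0)=1$. The one at infinity vanishes because $e^{-x}\bar g(x)=\int_{|z|>x}f$ and $m<\infty$. The integral therefore equals $\int f\log g$. ∎

*Proof of Lemma 1.* For $p=2$, take $s=(1-e^{-2\varepsilon})/2$, so that $W\sim N(0,2sI)$. The entropy power inequality [19] gives $h(X+W)\ge h(\gamma)$. The distortion increases by $sd$, and $\varepsilon-s\ge\varepsilon^2/2$.

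For $p=1$, take $s=\varepsilon/4$. Let $X_t=X+W_t$ have density $f_t$. Then
$$\frac d{dt}\mathbb E\rho(X_t)=\sum_j\mathbb Ee^{-|X_{t,j}|}\le d.$$
If $h(X_s)\ge h(\gamma)-\varepsilon d/2$, the quantity to be bounded is at least $\varepsilon d/4$, and we are done. Otherwise, monotonicity of entropy under convolution gives $h(X_t)<h(\gamma)-\varepsilon d/2$ for all $t\le s$.

Locally uniformly in $t\in(0,s]$, the density $f_t$ is bounded above and is at least a constant multiple of $\gamma$. Also $|\partial_tf_t|\le e^{sd}(d+\sum_jT_j)f_s$, which has finite first moment. We may therefore differentiate the entropy under the integral sign. Applying Lemma 5 to each coordinate conditionally on the others gives
$$\begin{aligned}\frac d{dt}\big[h(X_t)-\mathbb E\rho(X_t)\big]&=\sum_j\Big[\int(f_t-T_jf_t)\log f_t-\mathbb Ee^{-|X_{t,j}|}\Big]\\&\ge\frac12\Big[h(\gamma)-\sum_jh(X_{t,j}\mid X_{t,-j})\Big]\\&\ge\frac12\big[h(\gamma)-h(X_t)\big]\ \ge\ \frac{\varepsilon d}4.\end{aligned}$$
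Integrate over $[t,s]$ and let $t\downarrow0$, using $h(X_t)\ge h(X)$. The result is the lower bound $s\varepsilon d/4=\varepsilon^2d/16$. ∎

## Appendix B: Proof of Proposition 1

Let $G(z)=-\log\int e^{-\|z-y\|_1/4}q_0(dy)$. Then $G\le\jmath_{q_0}$, $\int e^{-G}=8^d$, and $G$ is $\frac14$-Lipschitz for $\|\cdot\|_1$. The sup-convolution
$$E(y)=\sup_w\{G(y+w)-|w|^2/16\}$$
has the same Lipschitz bound and satisfies $G\le E\le G+d/4$. Moreover, $E+|y|^2/16$ is convex.

Mollify $E$, changing it by at most $0.01$. It is then smooth, with $|\partial_jE|\le1/4$ and $\nabla^2E\succeq-I/8$. For $q\propto e^{-E}$,
$$Z_q(x)\ge8^{-d}e^{-G(x)-d/4-0.02}\int e^{-5\|z\|_1/4}dz=5^{-d}e^{-G(x)-d/4-0.02}.$$
This gives $\jmath_q\le\jmath_{q_0}+1.9d$.

For the Poincaré bound we use Helffer's coordinatewise method [20]. Replace $|z|$ by $\phi(z)=n^{-1}\log\cosh(nz)$ with $n\ge1$, so that $\phi''\ge1-\phi'^2$. Consider a measure $\mu\propto e^{-\phi-\psi}$ on $\mathbb R$ with $|\psi'|\le1/4$. For smooth compactly supported $u$, expand $\int(u'-\frac38\phi'u)^2d\mu\ge0$ and integrate by parts. This gives
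$$\int(u'^2+\phi''u^2)\,d\mu\ge\int\Big(\frac58\phi''+\frac{15}{64}\phi'^2-\frac3{32}\Big)u^2d\mu\ge\frac9{64}\int u^2d\mu.$$

Now let $V(y)=E(y)+\sum_j\phi(y_j-x_j)$. Apply the last inequality to $\partial_jf$ along coordinate $j$ and sum over $j$. Using $\nabla^2E\succeq-I/8$, we get
$$\int\big(\|\nabla^2f\|_{\rm HS}^2+\langle\nabla^2V\,\nabla f,\nabla f\rangle\big)e^{-V}\ge\frac1{64}\int|\nabla f|^2e^{-V}$$
for all smooth compactly supported $f$. By the integrated Bakry-Émery criterion [16, Sec. 4.8], this implies $C_P\le64$ for the measure proportional to $e^{-V}$. Since $\phi\to|\cdot|$ uniformly as $n\to\infty$, the same bound holds for $\pi_x$. ∎

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

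[3] Y. Yang and S. Mandt, "Towards empirical sandwich bounds on the rate-distortion function," *ICLR*, 2022.

[4] E. Lei, H. Hassani, and S. S. Bidokhti, "Neural estimation of the rate-distortion function with applications to operational source coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[5] Y. Yang, S. Eckstein, M. Nutz, and S. Mandt, "Estimating the rate-distortion function by Wasserstein gradient descent," *NeurIPS*, vol. 36, 2023.

[6] Q. Li and C. Guyot, "Rate-distortion theory by and for energy-based models," *IEEE Trans. Commun.*, 2024.

[7] S. Wu, S. Xu, L. Chen, H. Wu, and W. Zhang, "Estimating rate-distortion functions using the energy-based model," arXiv:2507.15700, 2025.

[8] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Ann. Probab.*, vol. 48, 2020.

[9] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang, "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions," arXiv:2209.02001, 2022.

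[10] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz-Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727, 2022.

[11] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[12] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[13] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[14] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures," *Electron. Commun. Probab.*, vol. 13, 2008.

[15] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[16] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

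[17] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[18] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. AMS, 2001.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[20] B. Helffer, "Remarks on decay of correlations and Witten Laplacians, Brascamp-Lieb inequalities and semiclassical limit," *J. Funct. Anal.*, vol. 155, 1998.
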